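# Noisy Gates, Exact Concepts: On Exact Representability by Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

A composition of noiseless gates can reproduce an operation missing from the library. With noisy gates it ordinarily only approximates the missing conditional distribution, and any gate added to repair the discrepancy brings noise of its own. We ask which conditional tables can nevertheless be represented exactly. Our library contains uniform coins and noisy maximum, minimum, and subtraction on $q$ symbols. The noise rate is $p=1-a/b$, where every prime factor of $q$ divides $b$. The entries of a representable table lie in $\mathbb Z[1/b]$, are at least $p/q$, and are congruent to $1/q$ modulo $a$. For $p\le 0.01$ we prove a converse: on $M$ inputs, these conditions suffice once the floor is raised to $15p/q$ and the modulus to $a^{KM}$, for a constant $K$. The exponent must grow linearly in $M$. For fixed $M$, circuit size is linear in the number of digits of the table, which is optimal. In particular, for a dense set of noise rates in $[15p,1]$, every noisy operation of bounded arity can be simulated exactly.

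## 1 Introduction

A learner that reuses source mechanisms can represent only what their compositions produce. For deterministic mechanisms, this limitation is often mild. Maximum, minimum, modular subtraction, and the constant $1$ generate every function on a finite vocabulary.

For noisy mechanisms, a composition induces a conditional distribution of its output given its inputs. Anonymous (2027) call this table a *concept* and show how to learn it from source gates and few target samples. Their Corollary 4.2 assumes that some composition of source conditionals equals the target concept. Their Appendix F shows how this can fail. In a chain of noisy permutations, the concept determines the length of the chain, so a longer substitute never reproduces a missing gate. For their arithmetic circuits, they bound the approximation error.

Can a missing noisy mechanism be rebuilt *exactly* from other noisy mechanisms? Two established theories come close to this question. Reliable computation allows every gate to fail, but only bounds the output error, which may vary with the input (von Neumann, 1956). Probability synthesis attains prescribed probabilities exactly, but combines its random sources with perfect logic (Kolpakov, 2005; Qian et al., 2011; Zhou et al., 2012). Appendix C gives further comparisons.

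The difficulty in combining them is that correction appears never to end. A circuit with $L$ gates has probabilities with order $L$ digits. Fixing these digits takes more gates, whose faults create more digits. We show that this process can be closed, subject to an arithmetic obstruction. Our contributions are:

1. **Exact synthesis with noisy gates.** We give three necessary conditions for a table to be a concept. They become sufficient after one constant and one exponent are increased, and neither increase can be omitted (Section 3).
2. **Replacement of unmatched mechanisms.** A target computation over any finite set of operations, at a suitable noise rate, is reproduced exactly by source gates with constant-factor overhead (Section 4).
3. **A correction that terminates.** We construct noisy circuits that add conditional tables with no cross term, and use them to cancel the entire error of an approximation (Section 5).

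## 2 Noisy Circuits and Concepts

The vocabulary is $\mathcal V=\{0,\dots,q-1\}$, with $q\ge2$ and arithmetic modulo $q$. Write $u$ for the uniform distribution and $\delta_j$ for the point mass at $j$.

**Definition 2.1** (Circuit and concept). The *noisy gate* of an operation $f$ has conditional distribution $(1-p)\delta_{f(\mathbf v)}+pu$ on arguments $\mathbf v$. A *coin* has no arguments and distribution $u$. A *circuit* has $M$ input positions followed by gates, each applied to an ordered list of distinct earlier positions, with independent noise. Its *size* is its number of positions. Its *concept* $\mu(y\mid\mathbf x)$ is the distribution of the last gate given the inputs.

The library contains the coin and noisy maximum, minimum, and subtraction. It may contain finitely many other noisy operations with the same $p$. Throughout, $0<p<1$ and

$$r=1-p=a/b\ \text{ in lowest terms},\qquad\text{every prime factor of } q \text{ divides } b. \tag{1}$$

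This includes the values $q\in\{10,100\}$ and $p\in\{0.1,0.01\}$ used by Anonymous (2027), whose uniform source inputs supply the coin. We study the true source conditionals, without estimation error.

Let $R=\mathbb Z[1/b]$. For tables with entries in $R$, the notation $\mu\equiv\nu\pmod Q$ means that every entry of $\mu-\nu$ lies in $QR$. The *height* $\operatorname{ht}(\mu)$ is the least $j\ge0$ for which $b^j\mu$ has integer entries. It counts base-$b$ digits.

## 3 Exact Representability

### 3.1 GCD and the number 99

**Example 3.1** (Greatest common divisor). Take $q=10$ and $p=0.01$, so that $a=99$ and $R$ consists of the terminating decimals. Consider the target

$$\mu(\cdot\mid x_1,x_2)=0.8\,\delta_{\gcd(x_1,x_2)}+0.2\,u .$$

Circuits approximate this table arbitrarily well (Corollary 4.1). None represents it. The last gate multiplies every deviation from uniform by $0.99$, and $0.8/0.99$ is not a terminating decimal.

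**Proposition 3.2** (Necessary conditions). *Every concept $\mu$ has entries in $R$, has entries at least $p/q$, and satisfies $\mu\equiv u\pmod a$. A circuit representing it has at least $\operatorname{ht}(\mu)/(1+\log_2q)$ gates.*

### 3.2 A converse

The floor and the congruence come from the last gate alone. Earlier layers impose further constraints, and one might expect these to accumulate without limit. Our main result shows that a fixed margin absorbs all of them.

**Theorem 3.3** (Exact synthesis, informal). *Let $p\le0.01$. There is a constant $K=K(q,p)$ such that every conditional table on $M$ inputs with*

$$\mu(y\mid\mathbf x)\in R,\qquad \mu(y\mid\mathbf x)\ge 15p/q,\qquad \mu\equiv u \pmod{a^{KM}} \tag{2}$$

*is a concept. For fixed $q,p,M$, a circuit of size $\mathcal O(1+\operatorname{ht}(\mu))$ suffices.*

Theorem A.1 gives the full statement. The factor $15$ does not depend on the vocabulary or the number of inputs, and the modulus does not depend on the precision of the table. The size bound matches Proposition 3.2. Appendix B shows that the exponent must be $\Omega(M)$ and that the factor $15$ cannot be replaced by $1$.

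At higher noise, the theorem still holds near the uniform table. This gives a complete characterization of concepts up to the attenuation caused by a noisy chain.

**Corollary 3.4** (Representability after attenuation). *For every $p$ satisfying (1) and every conditional table $\mu$, the table $r^k\mu+(1-r^k)u$ is a concept for some $k\ge0$ if and only if the entries of $\mu$ lie in $\mathbb Z[1/(ab)]$. In that case it is a concept for all large $k$.*

## 4 Replacing Unmatched Mechanisms

Applied to noisy operations, Theorem 3.3 gives an exact form of von Neumann's theorem. The error probability is prescribed, is the same on every input, and is divided equally among the wrong answers.

**Corollary 4.1** (Exact simulation of a gate). *Let $p\le0.01$, and let $p'\in[15p,1]$ satisfy $1-p'\in a^{KM}R$. Then $(1-p')\delta_{f(\mathbf x)}+p'u$ is a concept for every $f:\mathcal V^M\to\mathcal V$. These rates $p'$ are dense in $[15p,1]$. For a rate with $1-p'\notin aR$, the table is not a concept for any $f$.*

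Exact replacements can be composed without accumulating error. For a target that is itself a circuit, the modulus therefore depends only on its arity.

**Corollary 4.2** (Exact simulation of a computation). *Let $p\le0.01$. Consider a target circuit of size $T^\star$ over a fixed finite set of conditional tables, each having at most $c\ge1$ arguments and satisfying (2) with modulus $a^{Kc}$. Some source circuit of size $\mathcal O(T^\star)$ has the same concept. It also contains positions whose joint distribution given the inputs is that of the complete target trace.*

No target mechanism needs a source match. For these targets, the exact representation assumed in Corollary 4.2 of Anonymous (2027) exists, and their adaptation bound applies with no approximation term.

## 5 Removing Error with Noisy Gates

The proof controls a circuit's probabilities both as real numbers and as residues.

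**Prescribed residues.** If $Q$ is coprime to $ab$, some power of $r$ equals $1$ modulo $Q$. Following a gate by a suitable noisy chain therefore makes it noiseless modulo $Q$. We use this to prescribe the residues of a subcircuit while keeping its real probabilities almost fixed.

**Exact addition.** When $t\ge s$, the noisy circuit $\max(t,\min(s,x))$ carries no information about $x$, even if a gate fails. Two such circuits with $s,t$ exchanged never reveal both of their arguments. Any further processing is then exactly additive in the two argument distributions, with a fixed gain.

**Digit expansion.** Taking that gain as the base of a number system, we synthesize every sufficiently small and sufficiently divisible deviation from uniform. The noise of the correcting gates is part of the base, which is why the expansion ends.

**One correction.** Von Neumann's restoration supplies a close approximation to the target. We adjust its residues until the remaining error is divisible enough. Two final gates then add that error to the output table.

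## 6 Conclusions

For an arithmetic library, gate noise does not confine composition to approximation. Above a constant multiple of the noise floor, and within one congruence class, every table over the ring of gate probabilities is a concept. The rigidity of noisy chains therefore does not extend to circuits, which can replace an unmatched mechanism exactly. Whether they can do so depends on the arithmetic of the noise rates as well as their size. Deciding representability between our necessary and sufficient conditions remains open.

---

# Supplementary Material

## A Full Statements and Proofs

### A.1 Statement and conventions

The norm $\|\cdot\|$ is the $\ell_1$ norm of a vector, or its maximum over the rows of a table. The symbol $*$ denotes cyclic convolution, applied row by row.

**Theorem A.1** (Exact synthesis). *There is an integer $K=K(q,p)\ge1$ such that, for every $M\ge1$, some $\delta>0$ has the following property. Let $\mu$ be a conditional table on $M$ inputs with entries in $R$ and $\mu\equiv u\pmod{a^{KM}}$. Suppose that either*

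1. *$\|\mu-u\|<\delta$, or*
2. *$p\le0.01$ and every entry of $\mu$ is at least $15p/q$.*

*Then $\mu$ is the concept of a circuit of coins, maximum, minimum, and subtraction. Its size is $\mathcal O(1+\operatorname{ht}(\mu))$, with a constant depending on $q,p,M$.*

An *$R$-table* has entries in $R$, possibly negative, and row sums one. Operations in circuit descriptions are noisy unless stated otherwise, and each copy of a subcircuit has fresh coins and noise.

If a circuit is assembled from blocks whose internal positions are not read elsewhere, its concept is an integer polynomial in the entries of their tables. Replacing a block's table by a congruent table therefore preserves the residue of the concept. Small changes in a block's table cause small changes in the concept.

A *relay* is the circuit $U-(U-x)$, where $U$ is a coin. A replacement at either gate makes its output uniform. Its table is thus $r^2\delta_x+(1-r^2)u$.

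*Proof of Proposition 3.2.* Every gate probability lies in $(bq)^{-1}\mathbb Z$, and $q$ divides $b^{\lfloor\log_2q\rfloor}$. This gives the claims about $R$ and height. Moreover, $\mu=r\mu'+pu=u+r(\mu'-u)$, where $\mu'$ is the conditional table of the last gate before replacement. For a coin take $\mu'=u$. The entries of $\mu'$ lie in $R$, which gives the floor and the congruence. ∎

### A.2 Prescribed residues

Let $\zeta_D$ be the output distribution of a complete binary tree of minimum gates of depth $D$, with coins at its leaves. Thus $\zeta_0=u$.

**Lemma A.2** (Residues). *Let $Q\ge1$ be coprime to $ab$, let $\rho$ be an $R$-table on $n$ inputs, and let $D,k\ge0$ and $\eta>0$. Some circuit has a concept $\mu$ with*

$$\mu\equiv\rho\pmod Q,\qquad \mu\equiv\zeta_D\pmod{a^k},\qquad \|\mu-\zeta_D\|<\eta .$$

*Proof.* First let $D=0$. Choose $m\ge1$ with $r^{2m}\equiv1\pmod Q$. In each of the circuits $x-\min(x,y)$ and $x-(y-z)$, a replacement at either gate makes the output uniform. Followed by $m-1$ relays, each is congruent modulo $Q$ to its noiseless version. A chain of $m$ relays is congruent to the identity, which allows an argument to be repeated.

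It therefore suffices, for the first congruence, to use these two operations without noise. Write $x\ominus y=x-\min(x,y)$. Then $0=x\ominus x$, and the second operation gives addition and subtraction. Also $\min(x,y)=x-(x\ominus y)$ and $\max(x,y)=y+(x\ominus y)$. Given the constant $1$, every function $F$ of any number of arguments has the noiseless expression

$$F(\mathbf v)=\max_{\mathbf j}\ \min\Big\{F(\mathbf j),\ \min_i\big(\min(v_i-j_i,1)-1\big)\Big\}, \tag{3}$$

where all constants are written as multiples of $1$. Indeed, the term indexed by $i$ is $q-1$ if $v_i=j_i$ and $0$ otherwise.

Draw coins $U_0,\dots,U_s$. In place of $1$, use $\min(U_0,2U_0,\dots,(q-1)U_0)$. This equals $1$ when $U_0$ is invertible modulo $q$. Otherwise it equals $0$, and (3) then returns $0$. Hence we can compute any $F(\mathbf x,U_0,\dots,U_s)$ that vanishes when $U_0\ne1$.

Take $q^s\ge qQ$. For each $\mathbf x$ and $y\ne0$, let $F$ take the value $y$ on a number of coin outcomes that lies in $[0,Q)$ and is congruent to $q^{s+1}\rho(y\mid\mathbf x)$. The resulting table is congruent to $\rho$, the entry $y=0$ following from the row sums.

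Finally append $jm$ relays. They multiply $\mu-u$ by $r^{2jm}$, which preserves the residue modulo $Q$. For large $j$ they give the other two conclusions.

For $D\ge1$, take the minimum of two circuits supplied by the case $D-1$, with a smaller $\eta$. Give them the residues $\delta_{q-1}$ and $u+r'(\rho-u)$, where the integer $r'$ inverts $r$ modulo $Q$. Since $\min(q-1,y)=y$, the output has residue $r(u+r'(\rho-u))+pu\equiv\rho$. The other two conclusions follow by substitution. ∎

**Lemma A.3** (An approximate zero). *If $p\le0.01$ and $D$ is large, then $\zeta_D(y)\le1.05\,p/q$ for all $y\ne0$.*

*Proof.* The numbers $t_D=1-\zeta_D(0)$ satisfy $t_{D+1}=\phi(t_D)$, where $\phi(t)=rt^2+p(1-1/q)$. This function is increasing and convex. It satisfies $\phi(t)<t$ at $t=2p$ and $t=1$, hence on $[2p,1]$. Thus $t_D\le2p$ eventually. For $y\ne0$ we have $\zeta_{D+1}(y)\le p/q+2t_D\zeta_D(y)$. Therefore $\limsup_D\zeta_D(y)\le p/(q(1-4p))<1.05\,p/q$. ∎

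### A.3 Exact addition of deviations

Let $\mathbb A$ be the set of vectors in $R^{\mathcal V}$ with sum zero. Under convolution, written as multiplication, it is a commutative ring, and $\|\cdot\|$ is submultiplicative. Put $\langle j\rangle=\delta_j-u$. Then

$$\langle i\rangle\langle j\rangle=\langle i+j\rangle,\qquad \sum_j\langle j\rangle=0,$$

and $\langle0\rangle$ is the identity. The integer span of the $\langle j\rangle$ is a subring $\mathbb A_{\mathbb Z}$, which contains every integer vector of sum zero. The element $\langle1\rangle-\langle0\rangle$ is a unit of $\mathbb A$, because its product with $\sum_{j=0}^{q-1}j\langle j\rangle$ is $q\langle0\rangle$.

Call an element *regular* if it is invertible in $\mathbb A\otimes\mathbb Q$. Fix a prime $\ell\nmid ab$. An element congruent modulo $\ell$ to a unit is regular, since multiplication by it has nonzero determinant modulo $\ell$.

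The *deviation* of a circuit with output $Y$ is

$$\tau(\mathbf x)=\mu(\cdot\mid\mathbf x)-u=\mathbb E[\langle Y\rangle\mid\mathbf x]\in\mathbb A .$$

A coin has deviation $0$, and a relay multiplies deviations by $r^2$. The three-gate *adder* $x-((U-y)-U)$, with $U$ a coin, has deviation $r^3\langle x\rangle\langle y\rangle$.

The *clamp* is $\operatorname{cl}_{t,s}(x)=\max(t,\min(s,x))$. We use the following property:

$$\text{if } t\ge s,\text{ the distribution of }\operatorname{cl}_{t,s}(x)\text{ does not depend on }x. \tag{4}$$

If the inner gate is replaced, it discards $x$. Otherwise its value is at most $t$, and the outer operation discards that value.

**Lemma A.4** (Mixing). *There are a circuit with two inputs and a regular $g\in\mathbb A$ with the following properties. Applied to independent subcircuits with deviations $\tau_1,\tau_2$, the circuit has deviation $g(\tau_1+\tau_2)$. Moreover, $\|g\|\le1/2$, and $g^{-1}=\gamma/\Delta$ for some $\gamma\in b\mathbb A_{\mathbb Z}$ and some positive integer $\Delta$ coprime to $b$.*

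*Proof.* On inputs $x,y$, draw coins $U,s,t$ and compute

$$A=\operatorname{cl}_{t,s}(U-x),\qquad B=\operatorname{cl}_{s,t}(U-y),\qquad Y=U-P(s,t,A,B).$$

Here $P$ is a circuit from Lemma A.2. Modulo $\ell$, its table is $\delta_A$ when $(t,s)=(0,q-1)$, is $\delta_B$ when $(s,t)=(0,q-1)$, and is $u$ otherwise.

Condition on $s,t$. By (4), the deviation does not depend on $y$ if $s>t$, and does not depend on $x$ if $s\le t$. Shifting $x,y,U$ by $j$ leaves the distribution of $(A,B)$ unchanged and shifts $Y$ by $j$. The conditional deviation is therefore a fixed element of $\mathbb A$ times $\langle x\rangle$ in the first case, and times $\langle y\rangle$ in the second. Averaging gives

$$\mathbb E[\langle Y\rangle\mid x,y]=g_1\langle x\rangle+g_2\langle y\rangle .$$

Modulo $\ell$, only the two distinguished pairs $(s,t)$ contribute. Each passes its argument through four gates that act as permutations. Hence $g_1\equiv g_2\equiv q^{-2}r^4\langle0\rangle$, and both are regular.

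This circuit maps $(\tau_1,\tau_2)$ to $G(\tau_1,\tau_2)=g_1\tau_1+g_2\tau_2$. Thus

$$G\big(G(0,\tau_1),G(\tau_2,0)\big)=g_1g_2(\tau_1+\tau_2).$$

Append $m$ relays and put $g=r^{2m}g_1g_2$. Since $g^{-1}=b^{2m}a^{-2m}(g_1g_2)^{-1}$, the remaining properties hold for large $m$. ∎

**Lemma A.5** (Elementary tables). *There is a regular $h\in\mathbb A$ such that, for all $n\ge1$, $\mathbf j\in\mathcal V^n$, and $v\in\mathcal V$, some circuit has deviation*

$$h_n\,\mathbb 1\{\mathbf x=\mathbf j\}\langle v\rangle,\qquad h_n=q^{-1}h^{n+1}.$$

*Proof.* By Lemma A.2, choose a unary circuit $H$ whose table modulo $\ell$ is $\delta_{q-1}$ on input $0$ and $\delta_0$ on other inputs. With a fresh coin $U$, form the *filter* $U-\operatorname{cl}_{t,s}(H(U))$, and let $w(t,s)$ be its deviation. If $t\ge s$, the clamp is independent of $U$ by (4), so $w(t,s)=0$.

Now let $(t,s)=(i-1,i)$. A replacement at any of the three gates outside $H$ makes the output uniform. With no such replacement, and with $H$ replaced by its residue, the clamp equals $i$ if $U=0$ and $i-1$ otherwise. Hence

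$$w(i-1,i)\equiv\frac{r^3}{q}\Big(\langle-i\rangle+\sum_{z\ne0}\langle z-i+1\rangle\Big)=\frac{r^3}{q}\langle-i\rangle\big(\langle0\rangle-\langle1\rangle\big)\pmod\ell .$$

Thus $w(i-1,i)$ is regular.

To test whether a position $x$ has value $j$, put $t_j=x$ and draw coins $t_i$ for all $i\in\mathcal V\setminus\{j\}$. Apply a filter to each pair $(t_{i-1},t_i)$, and combine the results with $q-2$ adders. Given the $t_i$, the deviation is $r^{3(q-2)}\prod_iw(t_{i-1},t_i)$. It vanishes unless $t_0<\dots<t_{q-1}$, that is, unless $t_i=i$ for every $i$. The test therefore has deviation $h'\,\mathbb 1\{x=j\}$, where

$$h'=r^{3(q-2)}q^{-(q-1)}\prod_{i=1}^{q-1}w(i-1,i)$$

is regular and does not depend on $j$.

Finally draw a coin $U'$. Using $n+1$ adders, combine $U'$, the test for $U'=v$, and the tests for $x_i=j_i$. This proves the claim with $h=r^3h'$. ∎

### A.4 Small deviations

Let $\mathcal T_n$ be the set of maps $\mathcal V^n\to\mathbb A$, and let $\Lambda_n$ be the set of maps $\mathcal V^n\to\mathbb A_{\mathbb Z}$.

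**Lemma A.6** (Digit expansion). *There are a positive integer $N$ coprime to $b$, independent of $n$, and numbers $\varepsilon_n>0$ with the following property. Every $\tau\in N^{n+1}\mathcal T_n$ with $\|\tau\|\le\varepsilon_n$ is the deviation of a circuit of size $\mathcal O_n(1+\operatorname{ht}(\tau))$.*

*Proof.* Let $\sigma\in\mathcal T_n$ satisfy $\|\sigma\|\le1$, and put $J=\max(1,\operatorname{ht}(\sigma))$. We first expand $\sigma$ in base $g$. Choose integers with $\alpha b^J+\beta\Delta^J=1$. Then

$$\sigma=\alpha b^J\sigma+g^J(\beta\gamma^J\sigma)\ \in\ \Lambda_n+g^J\Lambda_n .$$

Fix a positive integer $E$ with $Eg\in\mathbb A_{\mathbb Z}$. For $i=J,\dots,1$, write the coefficient of $g^i$ as $\xi_i+E\xi'$, where $\xi'\in\Lambda_n$ and each row of $\xi_i$ has coefficients in $\{0,\dots,E-1\}$ on the $\langle j\rangle$. Carry $(Eg)\xi'\in\Lambda_n$ to the coefficient of $g^{i-1}$. This gives

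$$\sigma=\sum_{i=0}^Jg^i\xi_i,\qquad \xi_i\in\Lambda_n. \tag{5}$$

For $i\ge1$ we have $\|\xi_i\|\le2qE$. Since $\|g\|\le1/2$, it follows that $\|\xi_0\|\le B:=1+2qE$.

Write a row of a digit as $\sum_jn_j\langle j\rangle$. Because $\sum_j\langle j\rangle=0$, we may take $\min_jn_j=0$. Each $n_j$ is then a difference of two entries of the row, so $0\le n_j\le B$. Every digit is thus a sum of at most $q^{n+1}B$ tables $\mathbb 1\{\mathbf x=\mathbf j\}\langle v\rangle$.

Let $m=\lceil\log_2(q^{n+1}B)\rceil$. Place the corresponding circuits of Lemma A.5 at the leaves of a complete tree of mixers of depth $m$, with coins at unused leaves. Its deviation is $g^mh_n\xi_i$. Starting from $\tau_{J+1}=0$, further mixers give

$$\tau_i=g\,(g^mh_n\xi_i+\tau_{i+1}),\qquad i=J,\dots,0 .$$

By (5), $\tau_0=g^{m+1}h_n\sigma$. The circuit has size $\mathcal O_n(J)$.

Given $\tau$, apply this construction to $\sigma=qg^{-m-1}h^{-n-1}\tau$. Choose a positive integer $N_0$ coprime to $b$ with $N_0g^{-1},N_0h^{-1}\in\mathbb A$. Choose an integer $K_0$ with $m+n+2\le K_0(n+1)$ for all $n$, and put $N=N_0^{K_0}$. Then $\tau\in N^{n+1}\mathcal T_n$ implies $\sigma\in\mathcal T_n$, with $\operatorname{ht}(\sigma)\le\operatorname{ht}(\tau)+\mathcal O_n(1)$. A sufficiently small $\varepsilon_n$ ensures $\|\sigma\|\le1$. ∎

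### A.5 From approximation to equality

The next result moves the construction away from the uniform table. It also removes from the modulus every prime that does not divide $a$.

**Proposition A.7** (Correction). *There are a distribution $e$ on $\mathcal V$ and an integer $K\ge1$ such that, for every $M\ge1$, some $\delta>0$ has the following property. Let $\nu$ be the concept of a circuit of size $L$ on $M$ inputs, and let $\mu$ be a conditional table with entries in $R$. If*

$$\mu\equiv\nu\equiv u\pmod{a^{KM}},\qquad \|\mu-\nu*e\|<\delta,$$

*then $\mu$ is the concept of a circuit of size $\mathcal O_M(L+\operatorname{ht}(\mu))$. If $p\le0.01$, then $e(y)\le7p/q$ for all $y\ne0$.*

*Proof.* Fix $D$ as in Lemma A.3 if $p\le0.01$, and $D=0$ otherwise. Let $V_0$ be the output of the given circuit. The new circuit will compute

$$V=V_0-Z',\qquad Y=V-\min(Z,W).$$

The subcircuit $Z$ is fixed in advance, $Z'$ adjusts residues, and $W$ carries the correction.

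**The circuit $Z$.** Let $Q_0$ be the product of those primes not dividing $ab$ that divide $N$, the numerator of $p/q$, or the numerator of $r+p/q$. Draw a coin $S$. Apply Lemma A.2 to obtain $Z$ from $S$, with table within $0.05\,p/q$ of $\zeta_D$. Prescribe its residue modulo $Q_0$ to be

$$\delta_{q-1}\ \text{ if }S=0,\qquad 2\delta_0-\delta_{q-1}\ \text{ if }S=1,\qquad \delta_0\ \text{ otherwise}.$$

The marginal distribution of $Z$ is then congruent to $\delta_0$.

Let $\mathbf T$ list all positions of this subcircuit, including $S$ and $Z$. Let $E_1=\{S=0,\ Z=q-1\}$, so that $\Pr(E_1)\equiv1/q\pmod{Q_0}$. Let $E_2$ be the event that $\mathbf T$ equals one fixed trace with $Z=q-1$. Its probability is a product of factors $1/q$, $p/q$, and $r+p/q$, each congruent to $1/q$ modulo $a$.

Every prime of $R$ dividing $\Pr(E_2)$ therefore divides $Q_0$, and so does not divide $\Pr(E_1)$. Since $R$ is a principal ideal domain, $\alpha_1\Pr(E_1)+\alpha_2\Pr(E_2)=1$ for some $\alpha_1,\alpha_2\in R$. The function $\psi=\alpha_1\mathbb 1_{E_1}+\alpha_2\mathbb 1_{E_2}$ satisfies

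$$\mathbb E\,\psi(\mathbf T)=1,\qquad \psi(\mathbf T)=0\ \text{ unless } Z=q-1. \tag{6}$$

**The constants.** Let $e_0$ be the distribution of the shift from $V_0$ to $V$ when $Z'$ is an independent draw from $\zeta_D$. Let $e_1$ be the distribution of the shift from $V$ to $Y$ when $W$ is a coin. Put $e=e_0*e_1$. For $p\le0.01$ and $y\ne0$,

$$e_0(y)\le2.05\,\frac pq,\qquad e_1(y)\le\Pr(Z=-y)+\frac{\Pr(Z\ne0)}q+\frac{2p}q\le4.2\,\frac pq .$$

Splitting a convolution at the zero term of one factor shows that bounds on the entries away from zero add. Hence $e(y)\le7p/q$.

Put $n=M+1+|\mathbf T|$. Neither $N$ nor $|\mathbf T|$ depends on $M$. We can therefore choose $K$ independently of $M$, and a power $Q$ of $Q_0$ depending on $M$, so that $a^2N^{n+1}$ divides $a^{KM}Q$. Set $\delta=r^2\varepsilon_n/(2\max|\psi|)$.

**The circuit $Z'$.** The marginal residue of $Z$ gives $e_1-u\equiv r^2\langle0\rangle\pmod{Q_0}$. This element is therefore invertible modulo $Q$. Choose $\theta\in\mathcal T_M$ with $\theta\,(e_1-u)\equiv\mu-u\pmod Q$.

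Apply Lemma A.2 on the inputs $(\mathbf x,V_0)$, with $k=KM$, $\eta=\delta$, and

$$\rho(z\mid\mathbf x,v)=1/q+r'\,\theta(\mathbf x)(v-z),$$

where the integer $r'$ inverts $r$ modulo $Q$. Call its output $Z'$. The table $\mu_V$ of $V$ given $\mathbf x$ then satisfies

$$\mu_V\equiv u+\theta\pmod Q,\qquad \mu_V\equiv\nu*e_0\equiv u\pmod{a^{KM}},\qquad \|\mu_V-\nu*e_0\|<\delta .$$

The remaining error $\sigma=\mu-\mu_V*e_1$ is consequently divisible by both $Q$ and $a^{KM}$, which are coprime. Thus

$$\sigma\in a^2N^{n+1}\mathcal T_M,\qquad\|\sigma\|<2\delta .$$

**The circuit $W$.** On the $n$ inputs $(\mathbf x,V,\mathbf T)$, define

$$\tau(\mathbf x,v,\mathbf t)(w)=r^{-2}\,\psi(\mathbf t)\,\sigma(\mathbf x)(v-w).$$

Then $\tau\in N^{n+1}\mathcal T_n$ and $\|\tau\|\le\varepsilon_n$. Lemma A.6 supplies a circuit $W$ with table $u+\tau$.

The concept of $Y$ is linear in this table, and $\mathbf T$ is independent of $V$. The part $u$ contributes $\mu_V*e_1$. By (6), the part $\tau$ is nonzero only when $Z=q-1$. In that case $Y$ has conditional distribution $r^2\delta_{V-W}+(1-r^2)u$. Since the rows of $\tau$ sum to zero, its contribution at $y$ is

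$$r^2\,\mathbb E\big[\tau(\mathbf x,V,\mathbf T)(V-y)\big]=\sigma(\mathbf x)(y)\,\mathbb E\,\psi(\mathbf T)=\sigma(\mathbf x)(y).$$

The concept is therefore $\mu_V*e_1+\sigma=\mu$.

For fixed $M$, the circuit $Z'$ can be chosen to depend only on $\mu$ modulo $Q$, so its size is bounded. Hence $\operatorname{ht}(\tau)=\mathcal O_M(L+\operatorname{ht}(\mu))$, and Lemma A.6 gives the size bound. ∎

### A.6 Approximation within the congruence class

Throughout this subsection, $p\le0.01$. The first lemma is von Neumann's restoration argument, with a bound on each wrong output.

**Lemma A.8** (Restoration). *There are distributions $\lambda_j$, $j\in\mathcal V$, with $\lambda_j(y)\le7p/q$ for $y\ne j$, such that the following holds. For every $f:\mathcal V^n\to\mathcal V$ and $\eta>0$, some circuit has output distribution within $\eta$ of $\lambda_{f(\mathbf x)}$ on every input $\mathbf x$.*

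*Proof.* The median circuit $\max(\min(x,y),\min(\max(x,y),z))$ has four gates. Let $\Phi(\lambda)$ be its output distribution on three independent draws from $\lambda$. If each draw is wrong with probability at most $t$, the output is wrong with probability at most $4p+3t^2$. Three iterations reduce $11p$ successively to at most $7.63p$, $5.75p$, and $5p$. Further iterations preserve the bound $5p$.

A relay computes an input with error at most $2p$. A deep tree of maximum gates computes the constant $q-1$ with error at most $2p$, by Lemma A.3 and symmetry. A gate applied to two circuits of error at most $5p$ has error at most $11p$, and three rounds of medians of independent copies restore $5p$. Since $q-1$ generates every constant under subtraction, (3) shows that every $f$ has a circuit of error at most $5p$.

Consider $\Phi$ on the invariant set $\{\lambda:\lambda(j)\ge1-5p\}$. Call an argument *exposed* if another argument differs from $j$ or one of the four gates is replaced. This event is independent of that argument and has probability at most $14p$. When an argument is not exposed, the output is $j$ whatever its value. Changing the three argument distributions in turn gives

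$$\|\Phi(\lambda)-\Phi(\lambda')\|\le42p\,\|\lambda-\lambda'\| .$$

The iterates therefore converge uniformly to a fixed point $\lambda_j$.

An output $y\ne j$ requires either a replacement with value $y$ or an exposed argument with value $y$. Thus $\lambda_j(y)\le4p/q+42p\,\lambda_j(y)$, which gives $\lambda_j(y)\le7p/q$. ∎

**Proposition A.9** (Approximation). *Let $e$ be a distribution with $e(y)\le7p/q$ for $y\ne0$. Let $\mu$ be any conditional table with entries at least $15p/q$. For all $k\ge1$ and $\eta>0$, some concept $\nu$ satisfies $\nu\equiv u\pmod{a^k}$ and $\|\mu-\nu*e\|<\eta$.*

*Proof.* Define the distribution

$$\bar\lambda(y)=\frac pq+\frac rq\sum_j\lambda_j(j+y).$$

Its entries away from zero are at most $8p/q$. Hence $\bar\lambda*e=(1-t)\delta_0+\kappa$, where $\kappa(0)=0$, every entry of $\kappa$ lies in $[0,15p/q]$, and $t=\|\kappa\|\le0.15$. By the floor on $\mu$, the map

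$$\pi\longmapsto\frac{\mu(\cdot\mid\mathbf x)-\pi*\kappa}{1-t}$$

sends the probability simplex to itself. It contracts by the factor $t/(1-t)<1$. Its fixed point $\pi_{\mathbf x}$ satisfies $\pi_{\mathbf x}*\bar\lambda*e=\mu(\cdot\mid\mathbf x)$.

Choose a list of coins $\mathbf S$ and a function $F(\mathbf x,\mathbf S)$ whose distribution approximates $\pi_{\mathbf x}$ for each $\mathbf x$. Draw another coin $U$, and pass it through $s$ separate chains of $k$ relays to obtain $U_1,\dots,U_s$. Let $A$ be the circuit of Lemma A.8 for the function

$$F(\mathbf x,\mathbf S)+\operatorname{plurality}(U_1,\dots,U_s),$$

with ties broken arbitrarily. Let $\nu$ be the concept of $A-U$.

Modulo $a^k$, each chain has table $u$. Substituting this table makes $A$ independent of $U$, so $\nu\equiv u\pmod{a^k}$.

Over the reals, the $U_i$ are independent given $U$, with distribution $r^{2k}\delta_U+(1-r^{2k})u$. Their plurality therefore equals $U$ with probability tending to one as $s\to\infty$. If $A$ had conditional distribution exactly $\lambda_{F+U}$, then $A-U$ would have distribution $\delta_F*\bar\lambda$ given $F$. Making these approximations accurate enough brings $\nu(\cdot\mid\mathbf x)$ within $\eta$ of $\pi_{\mathbf x}*\bar\lambda$. Convolving with $e$ completes the proof. ∎

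### A.7 Proofs of Theorem A.1 and its corollaries

*Proof of Theorem A.1.* Take $K,e,\delta$ from Proposition A.7. In the first case, apply that proposition with a single coin, for which $\nu*e=u$.

In the second case, the conditional tables with entries at least $15p/q$ form a compact set. By Proposition A.9, it is covered by open balls of radius $\delta$ centered at tables $\nu*e$, where $\nu\equiv u\pmod{a^{KM}}$ is a concept. Choose a finite subcover. The corresponding circuits have bounded size, and Proposition A.7 gives the result. ∎

*Proof of Corollary 3.4.* If $u+r^k(\mu-u)$ is a concept, its entries lie in $R$. Those of $\mu$ then lie in $\mathbb Z[1/(ab)]$. Conversely, for such $\mu$ and all large $k$, the deviation $r^k(\mu-u)$ lies in $a^{KM}\mathcal T_M$ and has norm below $\delta$. The first case of Theorem A.1 applies. ∎

*Proof of Corollary 4.1.* The table has deviation $(1-p')\langle f(\mathbf x)\rangle$ and entries at least $p'/q$, so Theorem A.1 applies. The set $a^{KM}R$ is dense in $\mathbb R$. Finally, two entries of each row differ by $1-p'$. For a concept, this difference lies in $aR$ by Proposition 3.2. ∎

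*Proof of Corollary 4.2.* Apply Theorem A.1 once to each target table, giving a dummy argument to any table that has none. Replace each target gate by a fresh copy of its circuit. Summing over the internal positions of these copies recovers the product of the target conditionals. ∎

## B The Exponent and the Floor

Let the library have $d$ gates, each of arity at most $c$, where $c\ge2$.

**Proposition B.1** (The exponent must be linear). *Suppose $a\ge2$, as holds whenever $p<1/2$. Suppose that every $R$-table on $M$ inputs that is sufficiently close to $u$ and congruent to $u$ modulo $a^k$ is a concept. Then $k\ge M\log_cq-\mathcal O(\log(2M))$.*

*Proof.* Write each gate table as $u+r\Theta$, where $\Theta$ has entries in $R$ and zero row sums. Expand a concept as a sum over the set $I$ of positions that use $r\Theta$. If a position in $I$ is not the output and has no child in $I$, summing over its value gives zero. In every nonzero term, each position of $I$ therefore has a path within $I$ to the output.

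Modulo $a^{k+1}$, only sets with $|I|\le k$ contribute. The residue is thus determined by the operations and parent lists of the gates within distance $k-1$ of the output. There are at most $c^k$ such gates. Together with their parents, they occupy at most $c^{k+1}$ non-input positions, which we may relabel. Concepts consequently take at most

$$\big(1+d(M+c^{k+1})^c\big)^{c^k}$$

residues modulo $a^{k+1}$.

The $R$-tables congruent to $u$ modulo $a^k$ take $a^{(q-1)q^M}$ such residues. Each occurs arbitrarily close to $u$, since $R$ is dense. Taking logarithms gives $c^k\cdot\mathcal O(k+\log(2M))\ge q^M$, and the bound follows. ∎

**Proposition B.2** (The floor must increase). *If $M>c$, then for every $k$ some conditional table with entries in $R$, all greater than $p/q$, is congruent to $u$ modulo $a^k$ and is not a concept.*

*Proof.* Let $f$ depend on all $M$ inputs, and consider a circuit whose last gate is a noisy operation. Its non-input parents are all zero with probability at least $(p/q)^c$. With those parents set to zero, the operation depends on at most $c$ inputs, so it differs from $f$ at some $\mathbf x$. At that input,

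$$\Pr(Y\ne f(\mathbf x))\ge p(1-1/q)+r(p/q)^c .$$

The same bound holds if the last gate is a coin. Hence a neighborhood of $r\delta_{f(\mathbf x)}+pu$ contains no concept. By density, it contains tables of the stated kind. ∎

## C Related Work

### C.1 Compositions of noisy mechanisms

The circuit model, arithmetic library, and replacement noise come from Anonymous (2027). Their Appendix E.4 notes the analogy between representing a concept and clone membership. Their Proposition F.1 decides equality of concepts for permutation chains, and their Example F.2 gives a gate that a restricted library cannot reproduce. Theorem A.1 concerns circuits with two-argument gates and shared intermediate values, both of which the correction uses.

### C.2 Reliable computation

Lemma A.8 adapts the restoration method of von Neumann (1956). Later work studies tolerable noise and the resources needed for bounded error (Evans & Schulman, 1999; Unger, 2007; Shutty et al., 2018). A gate simulated by restoration generally has input-dependent errors, so it no longer obeys the original noise model. Pippenger (1989) obtains invariance under a change of basis by formulating a different failure model. Corollary 4.2 gives an exact change of basis within the independent replacement model, at a larger noise rate. We know of no earlier exact synthesis theorem of this kind in which every operation is faulty.

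### C.3 Exact synthesis

Kolpakov (2005) describes the classes of rational distributions closed under deterministic transformations. Qian et al. (2011) generate all decimal probabilities from sources with probabilities $0.4$ and $0.5$. Wilhelm & Bruck (2008) and Zhou et al. (2012) synthesize rational probabilities with switching circuits, and Lee & Bruck (2011) treat multivalued relays combined by minimum and maximum. In these models the combining operations are perfect. Their digit-by-digit constructions are the precedent for Lemma A.6, whose carrying step also resembles rational-base numeration (Akiyama et al., 2008).

The description of a gate set through the ring of its entries follows exact quantum synthesis (Kliuchnikov et al., 2013; Giles & Selinger, 2013), which likewise assumes perfect gates. Applying and later removing a uniform shift is the standard technique of twirling; see Wallman & Emerson (2016).

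## D Limitations

**The remaining gap.** Outside Corollary 3.4, the necessary and sufficient conditions do not coincide. We do not classify tables with entries between $p/q$ and $15p/q$, or the other congruence classes modulo $a^{KM}$.

**Noise and library.** The construction uses an exact uniform coin and a known rational noise rate satisfying (1). A circuit that is exact at one rate need not be exact at another. Fitted gates add the estimation error analyzed by Anonymous (2027). Other complete libraries, such as noisy NAND alone, are not covered.

**Size.** We have not computed $K$, and the constants in the size bounds are very large. Optimality in Theorem A.1 concerns the dependence on precision for fixed $q,p,M$. The results establish representability and do not suggest that a finite search would find these circuits.
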